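# Extremum Seeking with Symmetric Dithers is Practically Stable Exactly When Its Ripple Vanishes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model-free extremum seeking controller (ESC) is known to be semiglobally practically uniformly asymptotically stable (sGPUAS) when its model-based limit is globally asymptotically stable (GAS), provided that the dither frequency $\omega$ exceeds an unspecified function of the dither amplitude $a$. We find the exact order of this function. For an ESC that demodulates derivatives up to order $q$, first-order averaging asks for $a^{2q}\omega\to\infty$. We prove that $a^q\omega\to\infty$ is enough for first-order ESCs with periodic sine dithers, for smooth first-order ESCs with Diophantine sine dithers, for the Newton-based ESC with suitable rates, and for ESCs of any order with one explicit dither. The condition is also necessary, unless the highest-order demodulated terms vanish at the optimum. Other dithers can be strictly worse. We find the best exponent for every periodic first-order dither, and show that Liouville rates can require the exponent two.

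## 1. Introduction

Extremum seeking minimizes an unknown cost $J$ in real time. A model-free ESC perturbs the input of $J$ with a dither of amplitude $a$ and frequency $\omega$, and demodulates the output to estimate derivatives. Replacing the estimates by the true derivatives gives the associated model-based ESC.

Local stability was proved in [2], semiglobal practical stability in [3], and a framework for general optimizers was given in [4]. McNamee, Nili Ahmadabadi, and Krstić [1, Th. 1] then showed that a continuous GAS model-based system makes the model-free ESC sGPUAS, even for almost periodic dithers. Their parameters are ordered: one chooses $a$ first, and then $\omega>\omega^*(a)$. The function $\omega^*$ is not estimated.

This function determines the cost of accuracy. Reducing $a$ reduces the bias, but hardware limits the dither frequency, so the designer must slow the algorithm down by the factor $\omega^*(a)$. Estimating derivatives of order $q$ puts terms of size $a^{-q}$ into the vector field. They cause a ripple in the state of size

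$$\delta=\frac{1}{a^q\omega}.$$

The Lipschitz constant of the field is also of size $a^{-q}$. First-order averaging bounds the unwanted drift by the product of these two quantities, and so needs $\omega\gg a^{-2q}$. We show that symmetry of the dither cancels this drift to all orders, so that only the ripple has to be small.

*Relation to prior work:* For the scalar gradient loop, Karafyllis and Krstić [6, Lem. 1] give an explicit ultimate bound, which contains a term proportional to $1/(a^2\omega)$. They also record the scalar result of [3] with independent bounds on gain and amplitude. In that form it is the sufficiency part of our Theorem 1(a) for the scalar loop without auxiliary states, and we claim no novelty for that case. Lie bracket approximation [8] treats the multivariable gradient loop with $a^2\omega$ constant. Bousquet and Slotine [7] compute finitely many higher-order averaging terms and observe that a sine and a cosine of equal frequency create a drift. Williams [9] treats locally Lipschitz costs at a fixed amplitude. We know of no earlier necessary and sufficient frequency condition for multivariable or Newton-based ESC.

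Our tools have established origins:

- Lemma 1 is a version of the robustness arguments of [11, 12] for nonunique solutions.
- The periodicity of solutions of an odd periodic equation is classical, and Lemma 3 is an instance of reversible KAM theory [13, 14].
- Iterated integrals come from [15], and their use in averaging is developed in [16]. Paths whose iterated integrals all vanish are characterized in [17].
- The nested dither uses Thue–Morse signs and resembles the concatenated pulse sequences of [18].

*Main Contribution:* Theorem 1 replaces the unspecified ordering of parameters in [1, Th. 1] by the single condition $\delta\to0$, and proves this condition necessary. Thus $\omega^*(a)=Ka^{-q}$ is admissible and no function of smaller order is. The model-based field is still only required to be continuous. Theorem 2 gives the larger exponents that arise when the symmetry or the arithmetic condition is dropped. The class of ESCs that we treat contains all the controllers constructed in [1].

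*Notation:* $\langle\cdot\rangle$ is the mean of an almost periodic function of the fast time $\tau=\omega t$. Dots and primes denote derivatives in $t$ and $\tau$. For integer vectors, $|\kappa|=\sum_i|\kappa_i|$. The standard basis vectors are $e_i$, and $\|\cdot\|$ is the Euclidean norm.

## 2. Extremum Seekers

The ESC keeps an estimate $\theta\in\mathbb R^n$ of the minimizer $\theta^*$ and measures $J(\theta+as(\omega t))$. By a *dither* we mean the signal $s$ together with its demodulators. The *standard dither* is

$$s_i(\tau)=r_i\sin\nu_i\tau,\qquad \mu_i(\tau)=\frac{2}{r_i}\sin\nu_i\tau,\tag{1}$$

with $r_i>0$ and distinct rates $\nu_i>0$.

A *resonance* of order $|\kappa|$ is a nonzero $\kappa\in\mathbb Z^n$ with $\kappa\cdot\nu=0$. The rates are *Diophantine* if, for some $c>0$ and some integer $\varsigma\ge0$,

$$|\kappa\cdot\nu|\ge c|\kappa|^{-\varsigma}\quad\text{whenever }\kappa\in\mathbb Z^n\text{ and }\kappa\cdot\nu\ne0 .\tag{2}$$

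This definition allows resonances. It holds for almost every $\nu$. By Liouville's inequality it also holds for every $\nu$ with algebraic entries. In particular, the rates $\nu_i=2^{(i-1)/n}$ suggested in [1, 10] have no resonances and satisfy (2) with $\varsigma=n-1$.

### 2.1. Gradient-Based ESC

For $J\in\mathcal C^1$ and $k>0$, the gradient-based ESC (GESC) is

$$\dot\theta=-\frac ka\,\mu(\omega t)\,J(\theta+as(\omega t)).\tag{3}$$

Its model-based system is $\dot\theta=-k\nabla J(\theta)$.

### 2.2. Newton-Based ESC

For $J\in\mathcal C^2$ and $k,\lambda>0$, the Newton-based ESC (NESC) of [5] is

$$\dot\theta=-\frac ka P^{-1}\mu\,J(\theta+as),\qquad \dot P=\lambda\Big(\frac1{a^2}N\,J(\theta+as)-P\Big).\tag{4}$$

Here $P\succ0$ is the inverse of the Riccati filter state of [1, 5]. The signals $s,\mu$ are given by (1), and

$$N_{ii}=-\frac8{r_i^2}\cos2\nu_i\tau,\qquad N_{il}=\frac4{r_ir_l}\sin\nu_i\tau\,\sin\nu_l\tau\quad(i\neq l).\tag{5}$$

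For the NESC we always assume that there is no resonance of order at most four, which makes the Hessian estimate consistent. The model-based system is then

$$\dot\theta=-kP^{-1}\nabla J,\qquad \dot P=\lambda(\nabla^2J-P).$$

As in [1], the matrix logarithm identifies the positive definite cone with a Euclidean space, and stability refers to these coordinates.

### 2.3. A Nested Dither for Derivatives of Any Order

A demodulator $\mu_\alpha$ extracts the derivative with multi-index $\alpha$ when

$$\langle\mu_\alpha s^\gamma\rangle=\begin{cases}\alpha!&\gamma=\alpha,\\0&\gamma\ne\alpha,\ |\gamma|\le|\alpha|.\end{cases}\tag{6}$$

We construct a smooth $1$-periodic dither that satisfies (6) for $1\le|\alpha|\le q$ and depends only on $n$ and $q$.

A *pulse* $(\alpha,w,\pm)$, with $w\in\mathbb Z^n$, occupies one time slot. In that slot $\mu_\alpha=\pm\chi$, where $\chi\ge0$ is a smooth bump of integral one supported in the interior of the slot. The other demodulators vanish, and $s=w$ on the support of $\chi$. Between the supports, $s$ is interpolated smoothly. The *inverse* of a list of pulses is the list in reverse order with all signs changed.

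Write $\alpha=e_{i_1}+\dots+e_{i_p}$. Let $\mathcal P_0(w)$ be the single pulse $(\alpha,w,+)$, and define

$$\mathcal P_l(w)=\mathcal P_{l-1}(w+e_{i_l})\ \text{ followed by the inverse of }\ \mathcal P_{l-1}(w).\tag{7}$$

One period of the *nested dither* consists of the lists $\mathcal P_{|\alpha|}(0)$ for all $1\le|\alpha|\le q$, in any order. By (7), $\langle\mu_\alpha s^\gamma\rangle$ is the forward difference $\Delta^\alpha w^\gamma$ at $w=0$, which gives (6).

### 2.4. The ESC Abstraction

An *ESC of order $q$* is a system on $\mathbb R^m$ of the form

$$\dot x=f(\omega t,x,a),\qquad f(\tau,x,a)=\sum_{|\alpha|\le q}a^{-|\alpha|}\mu_\alpha(\tau)\,W_\alpha(x,as(\tau)),\tag{8}$$

with $\mu_0\equiv1$. The state contains $\theta$ and any auxiliary variables, shifted so that the target is the origin. In applications, $W_\alpha(x,b)$ is a function of $x$ and $J(\theta+b)$. The model-based ESC is

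$$\dot z=h(z):=\sum_{|\alpha|\le q}\partial_b^\alpha W_\alpha(z,0).\tag{9}$$

This form includes the GESC, the NESC, the designs of [1, Props. 1–3], and the adaptive gradient example of [1]. Some such structure is needed to state any rate, because the abstract hypotheses of [1] are unchanged when $a$ is replaced by $e^{-1/a}$.

**Assumption 1.**

- **(A1)** *Regularity:* each $W_\alpha$ is of class $\mathcal C^{|\alpha|}$.
- **(A2)** *Demodulation:* $s$ and the $\mu_\alpha$ are continuous, almost periodic, and satisfy (6).
- **(A3)** *Stability of the limit:* (9) is GAS. That is, for some $\beta\in\mathcal{KL}$, every solution satisfies $\|z(t)\|\le\beta(\|z(0)\|,t)$.

Solutions need not be unique. By Taylor's theorem, uniformly in $\tau$ and locally uniformly in $x$,

$$f=\sum_{l=0}^qa^{-l}F_l(\tau,x)+o(1),\qquad F_l=\sum_{|\alpha|-|\gamma|=l}\frac{\mu_\alpha s^\gamma}{\gamma!}\,\partial_b^\gamma W_\alpha(x,0).\tag{10}$$

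We have $\langle F_0\rangle=h$. For $l\ge1$, the field $F_l$ has mean zero and is $\mathcal C^1$ in $x$.

A *tuning sequence* is a sequence $(a_j,\omega_j)$ of positive pairs with $a_j\to0$. Appendix A defines sGPUAS along such a sequence. The ESC is *nondegenerate* if $W_\alpha(0,0)\ne0$ for some $|\alpha|=q$. For the GESC and the NESC this means $J(\theta^*)\ne0$. When $q=1$ we write $\mu_i=\mu_{e_i}$ and $X_i=W_{e_i}(\cdot,0)$.

**Theorem 1.** *Let Assumption 1 hold.*

1. *The ESC is sGPUAS, with the function $\beta$ of (A3), along every tuning sequence with $a^q\omega\to\infty$, in each of the following cases:*
   - *(a) $q=1$, the dither is periodic, and the $\mu_i$ are odd. This includes (1) with rational rates.*
   - *(b) $q=1$, the dither is (1) with Diophantine rates, and $X_i\in\mathcal C^{8(n+\varsigma+1)}$.*
   - *(c) The ESC is the NESC, and its rates are Diophantine with no resonance of odd order.*
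   - *(d) $q$ is arbitrary and the dither is the nested dither.*
2. *For every dither, a nondegenerate ESC can be sGPUAS along a tuning sequence only if $a^q\omega\to\infty$.*

*In particular, in cases (a)–(d), a nondegenerate ESC is sGPUAS if and only if $\delta\to0$.*

Case (c) covers $\nu_i=5^{i-1}$, $\nu_i=2^{(i-1)/n}$, and almost every $\nu$. Cases (a), (c), and (d) use no derivatives of $J$ beyond those that the ESC estimates.

To describe other dithers, call an exponent $p$ *sufficient* if the ESC is sGPUAS along every tuning sequence with $a^p\omega\to\infty$. Call it *exact* if, in addition, the ESC is sGPUAS along no other tuning sequence.

For $q=1$ and a $T$-periodic dither, put

$$I_{i_1\dots i_l}=\int_{0<\tau_1<\dots<\tau_l<T}\mu_{i_1}(\tau_1)\cdots\mu_{i_l}(\tau_l)\,d\tau_1\cdots d\tau_l .\tag{11}$$

The *depth* $\ell\in\{2,3,\dots,\infty\}$ is the least $l$ for which one of these integrals is nonzero. If $\ell<\infty$ and $X_i\in\mathcal C^{\ell-1}$, we regard the $X_i$ as differential operators and define the continuous field

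$$v=\sum I_{i_1\dots i_\ell}\,X_{i_1}\cdots X_{i_\ell}\,\mathrm{id}.\tag{12}$$

**Theorem 2.** *The following statements hold for ESCs satisfying Assumption 1.*

1. *Let $q=1$ and let the dither be periodic with depth $\ell$. If $\ell=\infty$, the exponent $1$ is sufficient. If $\ell<\infty$ and $X_i\in\mathcal C^{\ell-1}$, the exponent $\ell/(\ell-1)$ is sufficient, and it is exact when $v(0)\ne0$. Every dither of finite depth admits an ESC with polynomial $W_\alpha$ and $v(0)\neq0$.*
2. *For the NESC with Diophantine rates, the exponent $7/3$ is sufficient. For $\nu=(1,4)$ it is exact for some quadratic cost.*
3. *If the dither consists of finite sums of sinusoids, the exponent $2q$ is sufficient. For the dither (1) with $\nu=(1,\nu_2)$ and $\nu_2$ a Liouville number, no $p<2$ is sufficient for all ESCs of order one.*

## 3. Motivating Example

Consider the GESC with $k=1/2$ and the strictly convex cost

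$$J(\theta)=e^{\theta_1}-\theta_1+\theta_2^2 .$$

Its gradient flow is GAS and $J(0)=1$. We compare the two dithers

$$s^{A}=(\sin\tau,\ \sin3\tau),\qquad s^{B}=(\sin\tau,\ \cos3\tau),$$

each with $\mu=2s$. They have the same amplitudes, rates, and model-based system, and [1, Th. 1] says the same thing about both. For $s^A$, Theorem 1 gives the exact exponent $1$.

For $s^B$, let

$$U(\tau)=-\int_0^\tau s^B=\big(\cos\tau-1,\ -\tfrac13\sin3\tau\big).$$

After integration by parts, the integrals (11) of length at most three are multiples of $\oint g(U)\,dU_i$, where $g$ is a monomial of degree at most two. Modulo exact differentials, these reduce to $\oint U_1\,dU_2$, $\oint U_1^2\,dU_2$, and $\oint U_1U_2\,dU_2$. All three vanish by orthogonality, so $\ell\ge4$.

The large part of the dynamics is $\xi'=\delta J(\xi)U'$. Its solution from the origin satisfies $\xi=\delta U+O(\delta^3)$, and hence

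$$J(\xi)=1+\delta^2\big(\tfrac12U_1^2+U_2^2\big)+\tfrac16\delta^3U_1^3+O(\delta^4).$$

It follows that

$$\xi_2(2\pi)=\frac{\delta^4}6\oint U_1^3\,dU_2+O(\delta^5)=-\frac{\pi}{24}\delta^4+O(\delta^5).$$

By the expansion (16) below, $\ell=4$ and $v(0)\ne0$. The exact exponent for $s^B$ is therefore $4/3$.

Under the tuning $\omega=a^{-5/4}$, the first ESC is sGPUAS and the second is not. The average system cannot detect this difference, since both average fields converge to $-k\nabla J$.

## 4. Proof of Main Results

Fix a tuning sequence and omit its index. The symbols $O$ and $o$ refer to this sequence. They are uniform in time and over all solution arcs in a fixed compact set.

We call $h$ the *limit field* if

$$x(t_1)-x(t_0)=\int_{t_0}^{t_1}h(x(t))\,dt+o(1)\qquad(0\le t_1-t_0\le1)\tag{13}$$

holds in this sense for every compact set. We first show that (13) implies stability, and then verify (13) for each kind of dither.

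### 4.1. A GAS Limit Field Implies Practical Stability

**Lemma 1.** *If $h$ is the limit field and (A3) holds, then the ESC is sGPUAS with the same $\beta$.*

*Proof.* Fix $c_1,S,\eta>0$. We claim that, for all large indices, every maximal solution with $\|x(t_0)\|\le c_1$ exists on $[t_0,t_0+S]$ and satisfies

$$\|x(t)\|<\beta(\|x(t_0)\|,t-t_0)+\eta$$

on that interval.

Otherwise, along a subsequence, there are solutions that first reach equality after a time $S_j\le S$. Stop them at that time and shift their initial times to zero. They lie in a fixed ball. By (13), they are within $o(1)$ of functions with a common Lipschitz constant. By the Arzelà–Ascoli theorem, a further subsequence converges uniformly to some $z$, with $S_j\to S_\infty$. By (13), $z$ solves (9) on $[0,S_\infty]$. But

$$\|z(S_\infty)\|=\beta(\|z(0)\|,S_\infty)+\eta,$$

which contradicts (A3).

Given $c_1,c_2>0$, choose $\eta$ with $2\eta\le c_1$ and $\beta(2\eta,0)+\eta\le c_2$. Then choose $S>0$ with $\beta(c_1,S)\le\eta$. The claim gives the required bound on $[t_0,t_0+S]$. By induction it also gives $\|x(t_0+iS)\|\le2\eta$ for all $i\ge1$, and hence $\|x(t)\|\le c_2$ for $t\ge t_0+S$. ∎

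**Lemma 2.** *Let $\delta\to0$. Each of the following conditions implies that $h$ is the limit field.*

1. *The dither is $T$-periodic and, for $t\in(T/\omega)\mathbb Z$,*
$$x(t+T/\omega)-x(t)=\frac T\omega\big(h(x(t))+o(1)\big).$$
2. *Along each solution there is a $\mathcal C^1$ curve $z=x+o(1)$ with $\dot z=F_0(\omega t,x)+o(1)$.*

*Proof.* Note that $\omega\to\infty$. In the first case, $x$ moves by $O(\delta)$ during one period. Sum over the complete periods and use the uniform continuity of $h$ on compact sets. The two incomplete periods contribute $o(1)$.

In the second case, $\dot z$ is bounded, so $x$ varies by $o(1)$ on intervals of length $\omega^{-1/2}$. The field $F_0$ is a finite sum of almost periodic functions of $\tau$ times continuous functions of $x$. Means of almost periodic functions converge uniformly in the starting time. Hence $F_0(\omega t,x(t))-h(x(t))$ has mean $o(1)$ on each such interval. Summing over the intervals gives (13). ∎

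### 4.2. The Ripple Must Vanish

We prove part 2 of Theorem 1. Put

$$g(\tau)=\sum_{|\alpha|=q}\mu_\alpha(\tau)W_\alpha(0,0).$$

By (6), $\langle gs^\alpha\rangle=\alpha!\,W_\alpha(0,0)$ for $|\alpha|=q$. Nondegeneracy therefore gives a $\tau_0$ with $g(\tau_0)\ne0$.

Suppose that the ESC is sGPUAS and that $a^q\omega\to c<\infty$ along a subsequence. Take a solution with $x(t_0)=0$ at $t_0=\tau_0/\omega$. Practical stability gives $\sup_{t\ge t_0}\|x(t)\|\to0$. Integrating (8), we get for each fixed $S>0$

$$x(t_0+a^qS)\longrightarrow\int_0^Sg(\tau_0+c\sigma)\,d\sigma .$$

The right side is nonzero for small $S$, a contradiction. ∎

### 4.3. The Depth Determines the Drift of a Periodic Dither

We start with a comparison over one period. Suppose that

$$x'=g(\tau,x)+\omega^{-1}\big(B(\tau,x)+o(1)\big),\qquad \xi'=g(\tau,\xi),\qquad \xi(0)=x(0).$$

Here $B$ is a fixed continuous $T$-periodic field. The size and the Lipschitz constant of $g$ are $O(\delta)$ on compact sets, and $\delta\to0$. Both solutions stay within $o(1)$ of $x(0)$ on $[0,T]$, and Grönwall's inequality gives $x-\xi=O(1/\omega)$. Thus $g(\tau,x)-g(\tau,\xi)=O(\delta/\omega)$, and integration yields

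$$x(T)=\xi(T)+\frac T\omega\big(\langle B\rangle(x(0))+o(1)\big).\tag{14}$$

For $q=1$, the expansion (10) lets us apply this with $B=F_0$ and

$$\xi'=\delta\sum_i\mu_i(\tau)X_i(\xi).\tag{15}$$

By Lemmas 1 and 2, stability follows once $\xi(T)-\xi(0)=o(1/\omega)$.

#### 4.3.1. Odd demodulators

If the $\mu_i$ are odd, then $\xi(-\tau)$ also solves (15). Uniqueness gives $\xi(-\tau)=\xi(\tau)$ on $[-T,T]$. The solutions $\xi(\tau)$ and $\xi(\tau+T)$ therefore agree at $\tau=-T/2$, and hence also at $\tau=0$. So $\xi(T)=\xi(0)$, which proves Theorem 1(a). ∎

#### 4.3.2. Finite depth

For $\phi\in\mathcal C^1$ we have

$$\phi(\xi(\tau))=\phi(\xi(0))+\delta\sum_i\int_0^\tau\mu_i(\sigma)\,(X_i\phi)(\xi(\sigma))\,d\sigma .$$

Apply this identity $\ell$ times, starting with $\phi=\mathrm{id}$. The terms of length less than $\ell$ vanish at $\tau=T$. The last integrand is continuous in $\xi$, and $\xi-\xi(0)=O(\delta)$. Therefore

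$$\xi(T)-\xi(0)=\delta^\ell\big(v(\xi(0))+o(1)\big).\tag{16}$$

Since $\omega\delta^\ell=(a^{\ell/(\ell-1)}\omega)^{-(\ell-1)}$, the exponent $\ell/(\ell-1)$ is sufficient.

Now let $v(0)\ne0$. Suppose that the ESC is sGPUAS along a subsequence on which $a^{\ell/(\ell-1)}\omega$ is bounded, so that $1/\omega=O(\delta^\ell)$. By (12), some $X_i(0)$ is nonzero, so $\delta\to0$ by Section 4.2. A solution with $x(0)=0$ stays $o(1)$ for all $t\geq0$. By (14) and (16), its increment over every period is $\delta^\ell(v(0)+o(1))$. For a large fixed index the solution is therefore unbounded, a contradiction. This proves exactness.

To realize $v(0)\ne0$, choose indices with $I_{i_1\dots i_\ell}\ne0$. Append to the GESC for $J=\|\theta\|^2$ the filters

$$\dot\psi_l=-\psi_l+a^{-1}\mu_{i_l}(\omega t)\psi_{l-1},\qquad l=1,\dots,\ell,\qquad\psi_0\equiv1 .$$

Their model-based dynamics are $\dot\psi=-\psi$, so (A3) holds. The solution of (15) from the origin has $\psi_\ell(T)=\delta^\ell I_{i_1\dots i_\ell}$, so $v(0)\ne0$ by (16).

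#### 4.3.3. Infinite depth

First let the $X_i$ be trigonometric polynomials. Then (15) has global solutions for every real $\delta$, and $\xi(T)$ is real analytic in $\delta$. The iteration above gives $\xi(T)-\xi(0)=O(\delta^l)$ for every $l$. Hence $\xi(T)=\xi(0)$ for all $\delta$.

General $\mathcal C^1$ fields are uniform limits of trigonometric polynomials on any ball. For each fixed small $\delta$, Grönwall's inequality carries the identity $\xi(T)=\xi(0)$ to the limit. This completes part 1 of Theorem 2. ∎

**Remark 1.** The symmetry argument also applies without the structure (8). Let $f$ be any continuous $T$-periodic field, locally Lipschitz in $x$, whose average $\bar f(\cdot,a)$ converges compactly to a GAS field $h$. On a given ball, let $M(a)\ge1$ bound the size and the Lipschitz constant of $f$. Let $E(a)\ge1$ do the same for the part of $f$ that is even in $\tau$. Taking $g$ to be the odd part of $f/\omega$ in the comparison above gives

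$$x(T)-x(0)=\frac T\omega\bar f(x(0),a)+O\Big(\frac{ME}{\omega^2}\Big).$$

Summing as in Lemma 2 shows that $ME/\omega\to0$ on every ball is sufficient. First-order averaging requires $M^2/\omega\to0$.

### 4.4. Diophantine Sine Dithers Do Not Drift

For irrational rates there is no period map, and we remove the large term by a change of variables. Below, $\|\cdot\|_l$ is the $\mathcal C^l$ norm on the product of $\mathbb T^d$ and a fixed $m$-dimensional flat torus. We write $\partial_\varpi=\varpi\cdot\partial_\varphi$.

**Lemma 3.** *Let $\varpi\in\mathbb R^d$, $d\le n$, have no resonances and satisfy (2). Put $r=8(n+\varsigma+1)$. For every $\eta>0$ there is $\varepsilon>0$ with the following property. If $Y(\varphi,x)$ is odd in $\varphi$ and $\|Y\|_r\le\varepsilon$, then for every $\eta'>0$ there is a smooth map $\Psi(\varphi,x)$ with*

$$\|\Psi-x\|_0+\|D_x\Psi-I\|_0\le\eta,\qquad\|\partial_\varpi\Psi+D_x\Psi\,Y\|_0\le\eta' .$$

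The lemma is proved in Appendix B. What matters here is that $\varepsilon$ does not depend on $\eta'$.

To prove Theorem 1(b), let $\varpi$ be a basis of the additive group generated by the $\nu_i$. It has no resonances. Its entries are integer combinations of the $\nu_i$, so it satisfies (2) with the same $\varsigma$. Moreover, $\mu_i(\tau)=\tilde\mu_i(\varpi\tau)$ for odd trigonometric polynomials $\tilde\mu_i$.

Cut off the $X_i$ outside a neighborhood of the compact set under consideration, and extend them periodically. The field

$$Y=\delta\sum_i\tilde\mu_i(\varphi)X_i(x)$$

is odd in $\varphi$ and satisfies $\|Y\|_r\to0$. We may thus apply Lemma 3 with $\eta\to0$ and $\eta'=\omega^{-2}$. By (10), the curve $z=\Psi(\varpi\omega t,x)=x+o(1)$ satisfies

$$\dot z=\omega(\partial_\varpi\Psi+D_x\Psi\,Y)+D_x\Psi\,\big(F_0+o(1)\big)=F_0(\omega t,x)+o(1).$$

Lemmas 2 and 1 finish the proof. ∎

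### 4.5. The Newton-Based ESC Drifts Only Through Odd Resonances

Let $\delta=1/(a^2\omega)\to0$. Condition 2 of Lemma 2 is preserved by smooth changes of coordinates, so we may work with $(\theta,P)$. In these coordinates

$$F_0=\Big(-k(s\cdot\nabla J)P^{-1}\mu,\ \ \tfrac\lambda2(s^\top\nabla^2J\,s)N-\lambda P\Big).$$

Regard the dither signals as functions of the phases $\varphi_i=\nu_i\tau$. The zero-mean primitive $\mathcal N$ of $N$ has entries

$$\mathcal N_{ii}=-\frac{4\sin2\varphi_i}{r_i^2\nu_i},\qquad \mathcal N_{il}=\frac2{r_ir_l}\Big(\frac{\sin(\varphi_i-\varphi_l)}{\nu_i-\nu_l}-\frac{\sin(\varphi_i+\varphi_l)}{\nu_i+\nu_l}\Big).$$

Set $Q=P-\lambda\delta J(\theta)\mathcal N$ and $z=(\theta,Q)$. Then

$$\dot Q=\lambda a^{-2}N\big[J(\theta+as)-J(\theta)\big]-\lambda P-\lambda\delta(\nabla J\cdot\dot\theta)\mathcal N .$$

Taylor's theorem now gives

$$\dot z=a^{-1}A(\nu\omega t,z,\delta)+F_0+o(1),\qquad A=\begin{pmatrix}-kJP^{-1}\mu\\ \lambda(s\cdot\nabla J)N+\lambda k\delta J\,(\nabla J\cdot P^{-1}\mu)\,\mathcal N\end{pmatrix}.\tag{17}$$

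In $A$, the matrix $P$ stands for $Q+\lambda\delta J\mathcal N(\varphi)$.

Since $J\in\mathcal C^2$, both $A$ and $D_zA$ are smooth in $\varphi$. Each of their $\varphi$-derivatives is bounded on compact sets, uniformly for small $\delta$. Their Fourier coefficients therefore decay faster than any power. By (2), the series

$$\mathcal A=\sum_{\kappa\cdot\nu\ne0}\frac{\hat A_\kappa}{\mathrm i\,\kappa\cdot\nu}\,e^{\mathrm i\kappa\cdot\varphi}$$

and its $z$-derivative are bounded. Moreover $\partial_\nu\mathcal A=A-\langle A\rangle$, where $\langle A\rangle=\sum_{\kappa\cdot\nu=0}\hat A_\kappa$.

Put $\zeta=z-\mathcal A/(a\omega)=(\theta,P)+o(1)$. Because $\dot z=O(1/a)$, we have $D_z\mathcal A\,\dot z/(a\omega)=O(\delta)$. Hence

$$\dot\zeta=a^{-1}\langle A\rangle(z,\delta)+F_0+o(1).\tag{18}$$

#### 4.5.1. No odd resonances

Shift every phase by $\pi$. Then $s$ and $\mu$ change sign, while $N$ and $\mathcal N$ do not, so $A$ changes sign. Hence $\hat A_\kappa=0$ unless $|\kappa|$ is odd. Without odd resonances, $\langle A\rangle=0$. Equation (18) and Lemmas 2 and 1 then prove Theorem 1(c). ∎

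#### 4.5.2. General Diophantine rates

Expand

$$P^{-1}=\sum_{l\ge0}(-\lambda\delta J)^l(Q^{-1}\mathcal N)^lQ^{-1}.$$

The term $(s\cdot\nabla J)N$ in (17) has mean zero. In the rest of $A$, the coefficient of $\delta^l$ is a combination of products of $l$ entries of $\mathcal N$ and one entry of $\mu$.

For $l=0,1$, these products contain only modes of order one or three, which are not resonant. For $l=2$ they are odd in $\tau$. Thus $\langle A\rangle=O(\delta^3)$, and its $\theta$-component is

$$\langle A\rangle_\theta=k\lambda^3\delta^3J^4\,\big\langle(Q^{-1}\mathcal N)^3Q^{-1}\mu\big\rangle+O(\delta^4).\tag{19}$$

Since $\delta^3/a=(a^{7/3}\omega)^{-3}$, the exponent $7/3$ is sufficient.

For exactness, take $\nu=(1,4)$ and $J=1+\frac12\theta^\top H\theta$, with $H^{-1}=\operatorname{diag}(p_1,p_2)\succ0$. The model-based system is GAS, because $P-H$ and $\theta^\top H\theta$ decay exponentially.

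At $Q=H$, the second component of the mean in (19) is a polynomial in $p_1,p_2$. Its coefficient of $p_1^3p_2$ is $\langle\mathcal N_{21}\mathcal N_{11}^2\mu_1\rangle$, which is a positive multiple of

$$\Big\langle\Big(\frac{\sin3\tau}3-\frac{\sin5\tau}5\Big)\sin^22\tau\,\sin\tau\Big\rangle=\frac1{24}+\frac1{40}\ne0 .$$

Choose $p_1,p_2>0$ at which this polynomial is nonzero.

Suppose that this NESC is sGPUAS along a subsequence on which $a^{7/3}\omega$ is bounded. Then $\delta\to0$ by Section 4.2, and $\delta^3/a$ is bounded away from zero. The solution from $(0,H)$ stays within $o(1)$ of that point for all time. The $\theta$-component of $F_0$ is then $o(1)$. So (18) and (19) give

$$\dot\zeta_\theta=\frac{\delta^3}{a}\big(v_0+o(1)\big)$$

for all $t\geq 0$, with a constant vector $v_0\ne0$. For a large fixed index, $\zeta$ is unbounded, a contradiction. This proves part 2 of Theorem 2. ∎

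### 4.6. The Nested Dither Does Not Drift

Fix $\alpha=e_{i_1}+\dots+e_{i_p}$, and let $\epsilon=1/(a^p\omega)$. For $a\le1$ we have $\epsilon\le\delta$. The state moves by only $O(\delta)$ in one period, so we may cut off $W_\alpha$ to have compact support in $(x,b)$.

Omit the term $W_0$ for the moment. The pulse $(\alpha,w,\pm)$ then acts as the flow of $W_\alpha(\cdot,aw)$ for the time $\pm\epsilon$. Let $\Phi_0(\cdot,b)$ be the time-$\epsilon$ flow of $W_\alpha(\cdot,b)$, and define

$$\Phi_l(\cdot,b)=\Phi_{l-1}(\cdot,b)^{-1}\circ\Phi_{l-1}(\cdot,b+ae_{i_l}).$$

By (7), the list $\mathcal P_l(w)$ acts as $\Phi_l(\cdot,aw)$.

Treat $a$ and $\epsilon$ as independent variables. Each $\Phi_l$ is a composition of flows, so it is $\mathcal C^p$ in $(x,b,a,\epsilon)$. We claim that, for small $|a|$ and $|\epsilon|$ and for $0\le l\le p$,

$$\Phi_l=x+\epsilon a^lR_l(x,b,a,\epsilon),\qquad R_l(x,b,0,0)=\partial_{b_{i_1}}\cdots\partial_{b_{i_l}}W_\alpha(x,b),\tag{20}$$

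where $R_l$ is $\mathcal C^{p-l}$ and vanishes for $(x,b)$ outside a fixed compact set.

For $l=0$, take $R_0$ to be the mean of $W_\alpha(\cdot,b)$ along the flow segment. For the inductive step, suppress the arguments $a,\epsilon$. The point $y=\Phi_l(x,b)$ satisfies

$$y+\epsilon a^{l-1}R_{l-1}(y,b)=x+\epsilon a^{l-1}R_{l-1}(x,b+ae_{i_l}).$$

This is the equation $(I+\epsilon a^{l-1}G)(y-x)=\epsilon a^lE$, where

$$G=\int_0^1D_xR_{l-1}\big(x+\sigma(y-x),b\big)\,d\sigma,\qquad E=\int_0^1\partial_{b_{i_l}}R_{l-1}(x,b+\sigma ae_{i_l})\,d\sigma .$$

Both $G$ and $E$ are bounded and $\mathcal C^{p-l}$, and $E$ has compact support in $(x,b)$. Hence $R_l=(I+\epsilon a^{l-1}G)^{-1}E$ has the stated properties for small $|\epsilon|$. This proves (20).

Taking $l=p$ and $b=0$, the list belonging to $\alpha$ maps $x$ to

$$x+\omega^{-1}\big(\partial_b^\alpha W_\alpha(x,0)+o(1)\big).$$

Compose these finitely many maps. Then restore the omitted term by (14), with $B=W_0(\cdot,0)$. The increment over one period is $\omega^{-1}(h(x)+o(1))$. Lemmas 2 and 1 prove Theorem 1(d). ∎

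### 4.7. Liouville Rates Can Require the Exponent Two

The sufficiency of $2q$ is ordinary first-order averaging. For finite sums of sinusoids, each $F_l$ with $l\ge1$ has a primitive $\mathcal F_l$ in $\tau$ that is bounded on compact sets, together with $D_x\mathcal F_l$. The curve

$$z=x-\omega^{-1}\sum_{l\ge1}a^{-l}\mathcal F_l(\omega t,x)$$

satisfies $\dot z=F_0+o(1)+O(a^{-2q}/\omega)$, so Lemmas 2 and 1 apply.

Now let $\nu=(1,\nu_2)$ with $\nu_2$ Liouville, and let $p<2$. Choose $p'$ with $\max(1,p)<p'<2$. Then choose $\rho\in(2,3)$ with $(p'-1)(\rho-1)<1$. Let $g\in\mathcal C^1$ be the derivative of $|\cdot|^\rho$. Append to the GESC for $J=\|\theta\|^2$ the filters

$$\dot\psi_1=-\psi_1-a^{-1}(\sin\varphi_1+\nu_2\sin\varphi_2),\qquad \dot\psi_2=-\psi_2+a^{-1}g(\psi_1)\sin\varphi_1,$$

where $\varphi=\nu\omega t$. Assumption 1 holds, with model-based filter dynamics $\dot\psi=-\psi$.

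Put $C=\cos\varphi_1+\cos\varphi_2$, and let $\psi_1$ be the quasi-periodic solution of the first filter. The difference $e=\psi_1-\delta C$ solves $\dot e=-e-\delta C$, so $e=O(\delta/\omega)$. For $\delta\to0$ this gives

$$\dot\psi_2+\psi_2=-a^{-1}\delta^{\rho-1}\,\partial_{\varphi_1}|C|^\rho+O(\delta^2).\tag{21}$$

We need a lower bound on the Fourier coefficients of $|C|^\rho$. Write

$$w(\vartheta)=|\cos\vartheta|^\rho=\sum_ub_ue^{2\mathrm iu\vartheta},$$

where $b_0>0$ and $b_{-u}=b_u$. The identity $\cos\vartheta\,\frac{dw}{d\vartheta}=-\rho\sin\vartheta\,w$ gives

$$b_{u+1}=\frac{\rho/2-u}{\rho/2+u+1}\,b_u .$$

No $b_u$ vanishes, and $|b_u|\ge c(1+|u|)^{-\rho-1}$ for some $c>0$. Since

$$C=2\cos\frac{\varphi_1+\varphi_2}2\,\cos\frac{\varphi_1-\varphi_2}2,$$

the coefficient of $|C|^\rho$ at $\kappa=(u+u',u-u')\neq0$ is $2^\rho b_ub_{u'}$. Its modulus is at least $c'|\kappa|^{-8}$ for some $c'>0$.

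Because $\nu_2$ is Liouville, for each $j$ there is a vector $\kappa$ with nonzero even entries and $0<|\kappa\cdot\nu|\le|\kappa|^{-j}$. Set

$$\omega_j=\frac1{|\kappa\cdot\nu|},\qquad a_j=\omega_j^{-1/p'}.$$

This is a tuning sequence with $a^p\omega\to\infty$ and $\delta=a^{p'-1}\to0$.

Take $\theta(0)=0$ and $\psi_2(0)=0$, so that the initial state tends to zero. Multiply (21) by $e^{-\mathrm i\kappa\cdot\varphi}=e^{\pm\mathrm it}$ and average over $t\ge0$. Since $\nu_2$ is irrational, only the mode $\kappa$ of $|C|^\rho$ contributes. We obtain

$$\sqrt2\,\sup_{t\ge0}|\psi_2|\ \ge\ c'a^{-1}\delta^{\rho-1}|\kappa|^{-8}-O(\delta^2)\ \ge\ c'\omega^{\eta-8/j}-O(\delta^2),$$

where $\eta=[1-(p'-1)(\rho-1)]/p'>0$. The right side tends to infinity, so the ESC is not sGPUAS. This proves part 3 of Theorem 2. ∎

## 5. Conclusions

Stability of the model-based ESC guarantees that some dither frequency works. The symmetry and the arithmetic of the dither decide how large that frequency must be. For the dithers of Theorem 1, the amplitude and the ripple are independent small parameters, and the required frequency has the order $a^{-q}$. No dither does better for a nondegenerate ESC. Phase shifts, odd resonances, and Liouville rates can each raise the exponent without changing the model-based system.

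The constant $K$ in $\omega^*(a)=Ka^{-q}$ depends on the system and on the prescribed radii, and we have not estimated it. We also do not claim that the smoothness required in Theorem 1(b) is minimal.

## Appendix A. Practical Stability Definitions

**Definition 1.** The ESC is *sGPUAS along the tuning sequence* $(a_j,\omega_j)$ if there is $\beta\in\mathcal{KL}$ with the following property. For all $c_1,c_2>0$ there is $j_0$ such that, for $j\ge j_0$ and every $t_0$, each maximal solution with $\|x(t_0)\|\le c_1$ is forward complete and satisfies

$$\|x(t)\|\le\beta(\|x(t_0)\|,t-t_0)+c_2,\qquad t\ge t_0 .\tag{22}$$

The property passes to subsequences. It implies that solutions with $x(t_0)\to0$ satisfy $\sup_{t\ge t_0}\|x(t)\|\to0$. Our necessity proofs use only this consequence.

All our sufficiency results hold with the $\beta$ of (A3), so they can be restated without sequences. Let $p$ be one of the sufficient exponents. For all $c_1,c_2>0$ there is $K$ such that (22) holds whenever $a<1/K$ and $\omega>Ka^{-p}$. Otherwise, pairs violating (22) for $K=1,2,\dots$ would form a tuning sequence with $a^p\omega\to\infty$. This is the sGPUAS property of [1, Def. 5], with $\omega^*(a)=Ka^{-p}$.

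## Appendix B. Proof of Lemma 3

Put $\sigma=n+\varsigma+1$, so that $r=8\sigma$. The constants $C$ depend only on $r$, $\varpi$, and the tori.

Let $S_L$, $L\ge1$, be convolution at scale $1/L$ with a fixed radial kernel. Choose the kernel so that its Fourier transform is smooth, compactly supported, and equal to one near zero. Then $S_L$ preserves oddness in $\varphi$.

We use the following standard inequalities; see [19, App. A]. For $0\le l\le r$,

$$\|S_LY\|_l\le C\|Y\|_l,\qquad\|S_LY\|_{l+1}\le CL\|Y\|_l,\qquad\|Y-S_LY\|_l\le CL^{l-r}\|Y\|_r .$$

Products satisfy

$$\|YZ\|_r\le C(\|Y\|_r\|Z\|_0+\|Y\|_0\|Z\|_r).$$

When $\|u\|_1$ is below a fixed small constant,

$$\|Y(\varphi,y+u)\|_r\le C(\|Y\|_r+\|Y\|_1\|u\|_r),\qquad\|(I+D_yu)^{-1}\|_r\le C(1+\|u\|_{r+1}).$$

*One step.* Since $S_LY$ is odd in $\varphi$, its mean over $\varphi$ is zero. Let $u$ be the zero-mean solution of $\partial_\varpi u=S_LY$. It is smooth and even in $\varphi$. There are $O(L^d)$ modes in $\varphi$, and each divisor is at least $L^{-\varsigma}/C$ in modulus. Thus $\|u\|_l\le CL^{\sigma-1}\|S_LY\|_l$ for $l\le r+1$, and so

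$$L\|u\|_0+\|u\|_1\le CL^\sigma\|Y\|_0,\qquad\|u\|_{r+1}\le CL^\sigma\|Y\|_r .\tag{23}$$

Suppose that $\|u\|_1$ is small and $\|Y\|_1\le1$. Then $x=y+u(\varphi,y)$ is a diffeomorphism for each $\varphi$. It transforms the system $\varphi'=\varpi$, $x'=Y$ into $\varphi'=\varpi$, $y'=Y^+$, where

$$Y^+=(I+D_yu)^{-1}\big[Y(\varphi,y+u)-S_LY(\varphi,y)\big].$$

The field $Y^+$ is again odd in $\varphi$. The expression in square brackets is bounded by $\|Y-S_LY\|_0+C\|S_LY\|_1\|u\|_0$. Together with (23) and the standard inequalities, this gives

$$\|Y^+\|_0\le C\big(L^{-r}\|Y\|_r+L^\sigma\|Y\|_0^2\big),\qquad\|Y^+\|_r\le C\big(\|Y\|_r+\|u\|_{r+1}\big)\le CL^\sigma\|Y\|_r .\tag{24}$$

*Iteration.* Take $L_0$ large, $L_{i+1}=L_i^{3/2}$, $\varepsilon=L_0^{-3\sigma}$, and $Y_0=Y$. Let $Y_{i+1}$ result from one step applied to $Y_i$ with $L=L_i$. We show by induction that

$$\|Y_i\|_0\le L_i^{-3\sigma},\qquad\|Y_i\|_r\le L_i^{3\sigma}.$$

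These bounds hold for $i=0$. If they hold for $i$, then

$$\|u_i\|_1\le CL_i^{-2\sigma},\qquad \|Y_i\|_1\le C\big(L_i\|Y_i\|_0+L_i^{1-r}\|Y_i\|_r\big)\le1,$$

so the step is allowed. By (24),

$$\|Y_{i+1}\|_0\le CL_i^{-5\sigma}\le L_{i+1}^{-3\sigma},\qquad\|Y_{i+1}\|_r\le CL_i^{4\sigma}\le L_{i+1}^{3\sigma},$$

provided that $L_0$ is large enough, independently of $i$.

*Conclusion.* Let $\Psi_i(\varphi,\cdot)$ be the composition of the inverses of the first $i$ changes of variables. Its displacement is at most $\sum_l\|u_l\|_0$, and its $x$-derivative is a product of matrices $(I+D_yu_l)^{-1}$. Since $\sum_l\|u_l\|_1\le CL_0^{-2\sigma}$, we have for every $i$

$$\|\Psi_i-x\|_0+\|D_x\Psi_i-I\|_0\le CL_0^{-2\sigma}.$$

This is at most $\eta$ for large $L_0$. By construction,

$$\partial_\varpi\Psi_i+D_x\Psi_i\,Y=Y_i(\varphi,\Psi_i).$$

The right side is bounded by $L_i^{-3\sigma}$, which is at most $\eta'$ for large $i$. ∎
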